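# A Paired BIC with the Sharp Minimax Sample Size for Variable Selection under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BIC breaks down when the number of predictors $d$ exceeds the sample size $n$, because large models fit the data exactly. Wang, Li and Leng (2009) asked what should replace it. We answer this question for linear regression with Gaussian predictors and Gaussian errors. Suppose that at most $s\le d/2$ coefficients are nonzero. Suppose also that each of them, multiplied by the square root of the smallest eigenvalue of the predictor covariance, is at least $a$ error standard deviations in size. We show that, as $d\to\infty$ with $s$ and $a$ varying arbitrarily, the minimax sample size for identifying the true model is asymptotic to

$$
n^*=s+\max\left\{\frac{2s\log(d/s)}{\log(1+sa^2)},\ \frac{(\sqrt{2\log d}+\sqrt{2\log s})^2}{a^2}\right\}.
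$$

This sample size is attained by an exhaustive search with a *paired BIC*, which compares two models at a time and does not charge for the predictors they share. The criterion uses no knowledge of $s$, $a$, the error variance or the covariance, and it admits every model of size below $n$. In contrast, every criterion that adds a function of the model size to the log residual variance misses $n^*$ by an unbounded factor in some regimes. At the same sample size, the paired BIC tunes any shrinkage method consistently, provided that its path contains the true model.

KEY WORDS: BIC; High Dimensional Regression; Minimax Sample Size; Selection Consistency; Tuning Parameter

## 1. INTRODUCTION

Shrinkage methods such as the LASSO (Tibshirani, 1996) and SCAD (Fan and Li, 2001) produce a path of candidate models, from which one must be chosen. The BIC of Schwarz (1978) is a standard tool for this choice. Its consistency along the SCAD path was proved by Wang et al. (2007) for a fixed dimension. Wang et al. (2009) allowed the dimension to diverge, for both best subset selection and shrinkage estimators. Their theory needs $d<n$, and they closed by asking how a BIC should be defined when $d>n$.

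Many criteria for large $d$ are now available. They include the extended BIC (Chen and Chen, 2008; Luo and Chen, 2013) and the proposals of Kim et al. (2012), Fan and Tang (2013) and Wang et al. (2013); see Sardy et al. (2026) and Zhang et al. (2026) for recent work. The usual approach is to let the penalty grow with $\log d$, to cap the model size, and to give sufficient conditions for consistency. This leaves open whether such a criterion succeeds as soon as the data contain enough information. To decide that, one must also know how many observations are needed.

The latter problem has its own literature. For Gaussian designs, necessary or sufficient sample sizes were obtained by Wainwright (2009), Fletcher et al. (2009), Wang et al. (2010) and Rad (2011). These agree up to constant factors for a range of signal strengths. Ndaoud and Tsybakov (2020) gave an adaptive polynomial time selector, and listed the phase transition for signals of constant or growing size as open. Gao and Aragam (2025) found the minimax order for correlated designs and bounded signals, under a sparse eigenvalue condition weaker than ours. Their penalty depends on the signal strength and on that eigenvalue.

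Exact constants are known in particular regimes. Jin et al. (2011) treat a fixed number of signals, and Scarlett and Cevher (2017) treat several scalings with specified coefficient distributions. The first term of the maximum in $n^*$ is the threshold of Reeves et al. (2019) for approximate recovery of sufficiently sparse binary vectors. The second is the threshold in the Gaussian sequence model (Butucea et al., 2018). Related boundaries for nearly orthogonal or sparse Gram matrices appear in Ji and Jin (2012) and Jin et al. (2014).

In this article we determine the minimax sample size, including its constant, for every sparsity $s\le d/2$ and every signal strength. The coefficients are unknown real numbers, and the Gaussian predictors may be correlated in any way that respects a lower bound on the smallest eigenvalue. For $s=o(d)$ we obtain the constant even for the surplus $n-s$, which can be far smaller than $n$. A single criterion with no unknown constants attains the threshold in all these regimes. We also prove that no criterion of the customary form does so. The obstacle is the assignment of one size penalty to each model, and the new criterion removes it by letting the penalty depend on the competitor.

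Section 2 defines the criterion and states the theorems. Section 3 works out examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. THE PAIRED BIC AND ITS OPTIMALITY

### 2.1. The Paired BIC

We observe $n$ independent cases from the model

$$
Y=X\beta+\varepsilon,\qquad Y\in\mathbb R^n,\quad X\in\mathbb R^{n\times d}.
$$

The true model is $T=\{j:\beta_j\ne0\}$. For $S\subset\{1,\dots,d\}$, let $X_S$ contain the columns in $S$, let $Q_S$ project onto the orthogonal complement of their span, and put $\mathrm{SSE}_S=\|Q_SY\|^2$. Every $S$ with $|S|<n$ is a candidate model. Define

$$
H_N(j)=j\log(eN/j),\qquad c(j)=\Big\{2\sqrt j+\sqrt{2H_d(j)}\Big\}^2,
$$

with $H_N(0)=c(0)=0$. The *paired BIC* of $S$ against a competitor $S'$ is

$$
\mathrm{BIC}_{S|S'}=\log\frac{\mathrm{SSE}_S}{n}+\frac{c(|S\setminus S'|)+9H_n\big(\min\{|S\setminus S'|,|S'\setminus S|\}\big)}{n-|S|}.\tag{2.1}
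$$

We say that $S$ *defeats* $S'$ if $\mathrm{BIC}_{S|S'}<\mathrm{BIC}_{S'|S}$. The selected model is

$$
\hat S=\operatorname*{argmin}_{|S|<n}\ \max_{|S'|<n}\big(\mathrm{BIC}_{S|S'}-\mathrm{BIC}_{S'|S}\big).
$$

A model that defeats all others is necessarily $\hat S$.

The term $c(|S\setminus S'|)$ charges $S$ for the predictors that its competitor lacks. The term involving $H_n$ vanishes for nested models and cancels between models of equal size. It guards against nearly saturated competitors. The shape of $c$ comes from Birgé and Massart (2001), and penalties that account for the residual degrees of freedom were developed by Baraud et al. (2009). Estimation by pairwise comparisons is also an established idea (Birgé, 2006).

### 2.2. The Main Challenge

Consider an ordinary criterion

$$
\log(\mathrm{SSE}_S/n)+\mathrm{pen}(|S|).\tag{2.2}
$$

The best irrelevant predictor lowers its first term by at least about $2n^{-1}\log d$. Each increment of the penalty must be this large, so a model of size $s$ pays at least about $2sn^{-1}\log d$. However, when $s$ is small relative to $n$, the best $s$ irrelevant predictors together gain only about $2sn^{-1}\log(d/s)$. A penalty that excludes single false predictors therefore overcharges the true model against the empty one. The paired BIC applies the first rate to nearby competitors and the second to distant ones.

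Correlation creates a further difficulty. An irrelevant predictor can stand in for an omitted relevant one, so the effects of omissions and additions cannot be bounded separately. A union bound over both choices loses the constant when $s$ is a power of $d$. We show that the omitted predictors which interact with the added ones can be found through short lists determined by the design. The cost of enumerating those lists is small enough to preserve the constant; see Step 4 of Appendix B.

### 2.3. Technical Conditions

Let $\tau_{\min}$ denote the smallest eigenvalue. Write $\mathcal P(d,s,a)$ for the class of distributions that satisfy the following conditions.

(C1) The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\kappa=\tau_{\min}(\Sigma)>0$. The error $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$.

(C2) $|T|\le s$, where $1\le s\le d/2$.

(C3) $\sqrt\kappa\,|\beta_j|\ge a\sigma$ for every $j\in T$, where $a>0$.

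No upper bound is imposed on the eigenvalues of $\Sigma$ or on the coefficients. All limits are taken as $d\to\infty$, and $n$, $s$, $a$ and $\kappa$ may depend on $d$ in any way. Put

$$
m_1=\frac{2s\log(d/s)}{\log(1+sa^2)},\qquad m_2=\frac{(\sqrt{2\log d}+\sqrt{2\log s})^2}{a^2},\qquad m^*=\max(m_1,m_2),
$$

so that $n^*=s+m^*$.

### 2.4. The Paired BIC with Unpenalized Estimators

**Theorem 1.** *Fix $\gamma>0$. Assume either* (a) $n\ge(1+\gamma)n^*$, *or* (b) $s/d\to0$ *and* $n-s\ge(1+\gamma)m^*$. *Then*

$$
\inf_{P\in\mathcal P(d,s,a)}P\big(T\text{ defeats every }S\ne T\text{ with }|S|<n\big)\to1.
$$

In particular, $P(\hat S=T)\to1$ uniformly over the class. The next theorem shows that slightly fewer observations make every method fail, even one that knows $s$, $a$, $\sigma$ and $\Sigma$.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $\sigma=1$. Assume* (C1), $1\le s\le d/2$, *and one of the following:*

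(a) $\Sigma=I$ *and* $n\le(1-\gamma)n^*$;

(b) $\Sigma=I$, $s/d\to0$ *and* $n-s\le(1-\gamma)m^*$;

(c) $\Sigma$ *has unit diagonal, $\kappa$ is bounded away from zero,* $s/d\to0$, $sa^2\to\infty$ *and* $n-s\le(1-\gamma)m_1$.

*Then every selector $\tilde S$ satisfies $\inf_\beta P_\beta(\tilde S=T)\to0$, where the infimum is over vectors with $|T|=s$ that obey* (C3).

Thus $n^*$ is the sharp minimax sample size over $\mathcal P(d,s,a)$, and also over its subclass with independent predictors. Not knowing the sparsity, the signal strength, the noise level or the covariance costs nothing to first order.

**Remark 1.** Suppose that $s\le d^\theta$ for a fixed $\theta<1$ and that $sa^2\to\infty$. Then $m_2=o(m_1)$. By Theorems 1(b) and 2(c), the sharp threshold for $n-s$ is $2s\log(d/s)/\log(sa^2)$ for *each* sequence of correlation matrices with $\kappa$ bounded away from zero.

We next make the first argument of Section 2.2 precise.

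**Theorem 3.** *Let $\mathrm{pen}(\cdot)$ be any nonrandom function with values in $(-\infty,\infty]$, possibly depending on $n,d,s,a$. Suppose that the minimizer of* (2.2) *over $|S|<n$ equals $T$ with probability tending to one, uniformly over the members of $\mathcal P(d,s,a)$ with $\Sigma=I$. Then*

$$
n\ge\{1-o(1)\}\,\frac{2s\log d}{\log(1+sa^2)}.
$$

The theorem covers the BIC, the modified BIC of Wang et al. (2009) with any $C_n$, and the extended BIC, with or without a cap on the model size. Its bound has $\log d$ where $m_1$ has $\log(d/s)$. Example 2 below shows that the loss can be unbounded.

### 2.5. The Paired BIC with Shrinkage Estimators

Let $S_\lambda$ be the support of a shrinkage estimator with tuning parameter $\lambda$. Refit by least squares each distinct support of size below $n$. Visit these supports in any order, and replace the current model whenever the next one defeats it. Let $S_{\hat\lambda}$ be the survivor. This takes one comparison per support.

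**Theorem 4.** *Under the assumptions of Theorem 1, for any data dependent family of supports,*

$$
\sup_{P\in\mathcal P(d,s,a)}P\big(S_\lambda=T\text{ for some }\lambda,\ \text{but }S_{\hat\lambda}\ne T\big)\to0.
$$

Indeed, on the event of Theorem 1 the true model is adopted when it is visited and is never replaced. No condition on the penalty function or on the bias of the estimator is needed.

## 3. EXAMPLES

The following examples are analytic consequences of the theorems.

**Example 1.** Let the predictors have unit variances and common correlation $0.5$, as in the simulations of Wang et al. (2009). Let $a$ be fixed and $s=\lfloor d^\theta\rfloor$, with $0<\theta<1$. By Remark 1, the sharp sample size is

$$
n^*\sim(2/\theta-1)\,s.
$$

For $s=\sqrt d$, the threshold is three observations per relevant predictor, with no logarithmic factor.

**Example 2.** Let $\Sigma=I$ and $sa^2=\log d$. If $s=\lfloor d^\theta\rfloor$, then $n^*\sim m_1$, and every criterion of the form (2.2) needs at least $\{1-o(1)\}n^*/(1-\theta)$ observations. If $s=\lfloor d/20\rfloor$, then $m_1=o(s)$ and $m_2\sim8s$, so $n^*\sim0.45d$. The paired BIC is therefore uniformly consistent with $n=d/2$. By Theorem 3, every criterion of the form (2.2) needs $n$ of order at least $d\log d/\log\log d$.

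**Example 3.** If $sa^2\to0$, then $n^*\sim m_2$, which is the sequence model boundary. At the other extreme, let $s=o(d)$ and $\log(1+sa^2)\ge(2+\gamma)s\log(d/s)$ for a fixed $\gamma>0$. Then $m_1\le2/(2+\gamma)$ and $m_2\to0$. By Theorem 1(b), $n=s+1$ observations suffice, although the criterion does not know $s$.

## 4. CONCLUDING REMARKS

Three limitations should be kept in mind. First, Theorem 1 concerns an exhaustive search. Theorem 4 makes the tuning step inexpensive, but we do not claim that a path computable in polynomial time contains the true model at sample size $n^*$. Second, the proofs use the normality of both the predictors and the errors. Third, the results are first order and minimax. Outside the regime of Remark 1, a particular covariance may permit a smaller sample size. The numerical constants in (2.1) were chosen for the proof, and their finite sample performance has not been studied.

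## APPENDIX

### Appendix A. Three Lemmas

We use the following standard facts. The function $H_N$ is increasing on $[0,N]$, and $\binom Nj\le e^{H_N(j)}$. For $t\ge0$, $P\{\chi_q^2>(\sqrt q+t)^2\}\le e^{-t^2/2}$. The smallest singular value of an $N\times q$ standard normal matrix, $q\le N$, is below $\sqrt N-\sqrt q-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The last bound also holds when the rows have covariance $\succeq I$.

**Lemma 1.** *Let $Z\sim N(0,vI_{\nu+r})$ with $v>0$, let $\Pi$ be an orthogonal projection of rank $\nu\ge1$, and let $f$ be a fixed vector. Then $\nu\log\{\|Z\|^2/\|\Pi(Z+f)\|^2\}$ is stochastically at most $\chi^2_{r+2}$. If $r=1$ and $f=0$, it is stochastically at least $\chi_1^2$.*

*Proof.* If $U\sim\mathrm{Beta}(\nu/2,q/2)$, then $-\log U$ has density proportional to $e^{-\nu w/2}(1-e^{-w})^{q/2-1}$. Its ratio to the density of $\chi_q^2/\nu$ is proportional to $\{(1-e^{-w})/w\}^{q/2-1}$. This is nonincreasing for $q\ge2$ and increasing for $q=1$. Hence $-\nu\log U$ is stochastically at most $\chi_q^2$ for $q\ge2$, and at least $\chi_1^2$ for $q=1$. The second claim follows.

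For the first claim, append two independent $N(0,v)$ coordinates to $Z$, and let $R\ge\|Z\|$ be the norm of the longer vector. Given $R$, the density of $\Pi Z$ is proportional to $(R^2-\|x\|^2)^{r/2}$ on the ball of radius $R$. It is radially nonincreasing, so a ball of given radius has the most mass when centered at zero (Anderson, 1955). We may therefore replace $\|Z\|$ by $R$ and $f$ by zero. Now apply the first paragraph with $q=r+2$. ∎

**Lemma 2.** *Let $\alpha_0=2$ and $\alpha_r=2+\{6/\log(ed/r)\}^{1/2}\le4.5$ for $1\le r\le d$. There are numbers $\pi_r$, with $\pi_0=1$ and $\sum_{r=1}^d\pi_r\to0$, such that for all $y\ge0$,*

$$
\binom dr\,P\big\{\chi^2_{r+2}>c(r)-r+\alpha_ry\big\}\le\pi_re^{-y}.
$$

*Proof.* For $r=0$ equality holds. For $r\ge1$, define $x$ by $\sqrt{2x}=\sqrt{2H_d(r)}+(7/4-\sqrt3)\sqrt r$. The function $y\mapsto(\sqrt{3r}+\sqrt{2x+2y})^2$ is at most $c(r)-r$ at zero, and its derivative is at most $\alpha_r$. Since $r+2\le3r$, the probability is at most $e^{-x-y}$. Moreover, $x\ge H_d(r)+r\sqrt{\log(ed/r)}/40$. Take $\pi_r=\exp\{-r\sqrt{\log(ed/r)}/40\}$ and use dominated convergence. ∎

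**Lemma 3.** *Let $\xi\sim N(0,vI_N)$ and $z\sim N(0,I_N)$ be independent, with $v>0$, and put $\Lambda=\log(1+v)$. For $w>0$, with probability at least $1-2e^{-w}$,*

$$
\Big|\log\frac{\|\xi+z\|^2}{\|z\|^2}-\Lambda\Big|\le4\sqrt{\Lambda w/N}+5w/N.
$$

*Proof.* Put $z'=(\xi+z)/\sqrt{1+v}$ and $p=v/(1+v)\le\min(1,\Lambda)$. For $t>0$, the variable $e^{t/2}\|z'\|^2-e^{-t/2}\|z\|^2$ is distributed as $p_+U_+-p_-U_-$. Here $U_\pm$ are independent $\chi^2_N$ variables, $p_\pm>0$, $p_+-p_-=2\sinh(t/2)$ and $p_+p_-=p$. By Chernoff's bound, it is negative with probability at most

$$
\Big\{\frac{4p_+p_-}{(p_++p_-)^2}\Big\}^{N/2}=\Big\{1+\frac{\sinh^2(t/2)}p\Big\}^{-N/2}.
$$

The same holds with $z$ and $z'$ exchanged. Put $u=2w/N$ and choose $t$ with $\sinh^2(t/2)=p(e^u-1)$, so that the bound equals $e^{-w}$. If $u\le1$, then $t\le2\sqrt{2pu}\le4\sqrt{\Lambda w/N}$. If $u>1$, then $\cosh^2(t/2)\le e^u$, so $t\le u+\log4\le5w/N$. ∎

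### Appendix B. Proof of Theorem 1

It suffices to treat an arbitrary sequence of distributions in the class, and we may assume $\gamma\le1$. Rescaling gives $\sigma=1$, $\Sigma\succeq I$ and $|\beta_j|\ge a$ on $T$. Write

$$
m=n-s,\qquad L_k=\log(1+ka^2),\qquad M=mL_s/s,\qquad t_x=\sqrt{2\log x}.
$$

Inequalities are asserted for all large $d$, and order symbols are uniform over the models considered.

**Step 1. Consequences of the sample size.** Both assumptions give $m\ge(1+\gamma)m^*$. Both also give $M\to\infty$. Under (b) this follows from $M\ge2\log(d/s)$. Under (a) we have $m/s\ge\gamma$ and $a^2\ge2m^{-1}\log d$, so $M\ge\gamma\log(1+2\gamma^{-1}\log d)$.

For $1\le k\le s$ we have $L_k\ge(k/s)L_s$ and $L_s\le L_k+\log(s/k)$. Thus, with $x=s/k$,

$$
\frac{mL_k}k\ge M,\qquad \frac{mL_k}k\ge\frac{Mx}{1+L_k^{-1}\log x}.\tag{B.1}
$$

We claim that

$$
mL_k\ge(1+\gamma/2)\,c(k)\qquad(1\le k\le s).\tag{B.2}
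$$

It is enough to check this along subsequences of any sequence $k=k_d$. If $ka^2\to0$, then $mL_k\sim mka^2\ge2(1+\gamma)k\log d$, whereas $c(k)\le\{2+o(1)\}k\log d$. Otherwise we may assume that $L_k$ is bounded away from zero. Since $M\ge2(1+\gamma)\log(d/s)$,

$$
\sqrt{c(k)/k}\le\sqrt{M/(1+\gamma)}+2+\sqrt{2\log(ex)}.
$$

Now (B.2) follows from the first part of (B.1) if $x$ is bounded, and from the second part if $x\to\infty$.

From here on we use only $M\to\infty$, (B.2) and $m\ge(1+\gamma)m_2$. These persist when $s$ is decreased with $n$ fixed, so we take $s=|T|$. If $T$ is empty, only the case $k=0$ below arises, and it needs none of these facts. Set

$$
\omega=\min(\sqrt M,\log\log d)\to\infty,\qquad w_k=H_s(k)+k\omega.
$$

Then $\sum_{k\ge1}\binom ske^{-w_k}\to0$.

**Step 2. A bound for all competitors.** For $S\ne T$ with $|S|<n$, put

$$
A=S\setminus T,\quad B=T\setminus S,\quad r=|A|,\quad k=|B|,\quad \nu=n-|S|=m+k-r,
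$$

and $b=9H_n(\min\{k,r\})$. We must prove that

$$
\Delta=\log\frac{\mathrm{SSE}_S}{\mathrm{SSE}_T}+\frac{c(r)+b}\nu-\frac{c(k)+b}m>0.
$$

Write $X\beta=f_B+\xi_B$, where $f_B=E(X\beta\mid X_{B^c})$ and $B^c=\{1,\dots,d\}\setminus B$. Then $\xi_B\sim N(0,v_BI_n)$ is independent of $(X_{B^c},\varepsilon)$. Every Schur complement of $\Sigma$ is $\succeq I$, so $v_B\ge ka^2$. For empty $B$ we have $\xi_B=0$.

Put $Z_B=Q_{T\setminus B}(\xi_B+\varepsilon)$. Given $X_{B^c}$, this is a spherical normal vector in a space of dimension $\nu+r$, and $\mathrm{SSE}_S=\|Q_S(Z_B+f_B)\|^2$. Apply Lemmas 1 and 2, with $y=2H_s(k)$ if $r\ge1$ and $y=w_k$ if $r=0$. A union bound shows that, with probability tending to one, all competitors satisfy

$$
\nu\log\frac{\|Z_B\|^2}{\mathrm{SSE}_S}\le c(r)-r+9H_s(k)+2k\omega\,I(r=0).\tag{B.3}
$$

If $k=0$, then $\|Z_B\|^2=\mathrm{SSE}_T$ and $b=0$, so $\Delta\ge r/\nu>0$. Assume henceforth that $k\ge1$.

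Let $G_B=\log(\|Z_B\|^2/\mathrm{SSE}_T)$ and $\Lambda_B=\log(1+v_B)\ge L_k$. We have $\mathrm{SSE}_T\le\|Q_{T\setminus B}\varepsilon\|^2$. By Lemma 3 with $N=m+k$, with probability tending to one, all nonempty $B\subset T$ satisfy

$$
G_B\ge\Lambda_B-4\sqrt{\Lambda_Bw_k/m}-5w_k/m.\tag{B.4}
$$

Next, observe that

$$
\frac m\nu\,9H_s(k)+\Big(1-\frac m\nu\Big)b\le18H_s(k).
$$

For $r\ge k$ this holds because $m/\nu\ge1$ and $b\ge9H_s(k)$. For $r<k$, use $0\le1-m/\nu\le k/m$ and $b\le9H_s(k)+9k\log(n/s)\le9H_s(k)+9km/s$. Combining this bound with (B.3) gives

$$
m\Delta\ge mG_B-c(k)+mr/\nu-18H_s(k)-2k\omega.\tag{B.5}
$$

**Step 3. Competitors settled by (B.5).** Fix $\eta>0$ so small that $(1-6\sqrt\eta-30\eta)(1+\gamma/2)>1$.

*Case 1:* $H_s(k)\le\eta mL_k$. By (B.1), also $k\omega\le\eta mL_k$. Then (B.4) gives $G_B\ge(1-6\sqrt\eta-10\eta)L_k$. By (B.5) and (B.2),

$$
m\Delta\ge(1-6\sqrt\eta-30\eta)mL_k-c(k)>0.
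$$

*Case 2:* $r>k\log^2d$. Here $m/\nu\ge1$, and (B.4) implies $mG_B\ge-9w_k$. Hence $m\Delta\ge r-O(k\log d)>0$.

Call the remaining competitors *critical*. Their existence depends only on the parameters, and we may assume that some exist. A critical competitor satisfies $\log(ex)>\eta mL_k/k$, where $x=s/k$. By the second part of (B.1) and $M\to\infty$, this is impossible if $ka^2>1$. Thus $ka^2\le1$ and $L_k\ge ka^2/2$, which gives $\log(ex)>\eta ma^2/2\ge\eta\log d$. Also $L_s\le\log(1+d)$, so $M\to\infty$ yields $s\le m\log d$. With $\delta=d^{-\eta/8}$, we conclude that

$$
k\le e\,s\,d^{-\eta},\qquad r\le k\log^2d,\qquad n\le2m\log d,\qquad 1\le k+r\le m\delta^4.\tag{B.6}
$$

In particular $m\ge\delta^{-4}$, $\alpha_r=2+o(1)$ and $c(r)=O(k\log^3d)$.

**Step 4. Critical competitors.** With probability tending to one, $|\mathrm{SSE}_T/m-1|\le\delta$. By (B.6), $\{c(r)+b\}|1-m/\nu|=o(k)$. Exponentiating the inequality $\Delta\le0$ therefore shows that it implies

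$$
\mathrm{SSE}_S-\mathrm{SSE}_T\le c(k)-c(r)+o(k).\tag{B.7}
$$

We shall contradict (B.7) by removing $B$ in two stages.

*Design events.* Consider $A\subset T^c$ and disjoint $B_1,B_2\subset T$, of total size at most $m\delta^4$. Put $S_1=(T\cup A)\setminus B_1$ and $S_2=S_1\setminus B_2$. Let $R$ project onto the orthogonal complement of the span of $X_{S_1}$ and $f_{B_1}$. Let $\Pi=Q_{T\setminus B_1}-R$, a projection of rank at most $|A|+1$. With probability tending to one, all such triples satisfy

$$
\tau_{\min}(X_{T\cup A}^\top X_{T\cup A})\ge m/(36\log d),\tag{B.8}
$$

$$
X_{B_2}^\top Q_{S_2}X_{B_2}\succeq(1-\delta)mI,\tag{B.9}
$$

$$
\|R\xi_{B_1}\|^2\ge(1-\delta)mv_{B_1},\qquad \|\Pi\xi_{B_1}\|^2\le\delta^2mv_{B_1}.\tag{B.10}
$$

For (B.8), note that $\sqrt n-\sqrt{s+|A|}\ge\frac13\sqrt{m/\log d}$. The matrix in (B.9) is Wishart, with at least $m(1-\delta^4)$ degrees of freedom and scale $\succeq I$. In (B.10), both projections are independent of $\xi_{B_1}$, and $R$ has rank at least $m(1-\delta^4)$. By the facts in Appendix A, each bound fails with probability at most $\exp(-c_0m\delta^2)$ for an absolute constant $c_0>0$. There are only $\exp\{O(m\delta^4\log d)\}$ triples, which proves the assertion. We now condition on an $X$ that satisfies (B.8)–(B.10).

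*Lists.* Fix $k$ and $A$ arising from a critical competitor. For $B'\subset T$ with $|B'|\le k$, define

$$
E(B')=\{u\in\mathbb R^d:\ u_j=0\text{ for }j\notin T\cup A,\ \ X_{T\setminus B'}^\top Xu=0\}.
$$

This space has dimension $r+|B'|$. Let $J(B')$ be the set of $j\in T$ for which the $j$th diagonal entry of the projection onto $E(B')$ exceeds $1/(k\log^5d)$. Taking the trace gives $|J(B')|\le2k^2\log^7d$.

Let $\mathcal F(k,A)$ consist of the sets that can be built from the empty set in at most $k$ steps, each step adding one element of $J(B')$ to the current set $B'$. This family does not depend on $\varepsilon$, and

$$
|\mathcal F(k,A)|\le(k^2\log^8d)^k.
$$

*Noise events.* Put $g=\varepsilon^\top R\xi_{B_1}/\|R\xi_{B_1}\|$, with $g=0$ for empty $B_1$. Then $\|\Pi\varepsilon\|^2+g^2$ is chi-square with at most $r+2$ degrees of freedom. Apply Lemma 2 with $y=k\log(k^2\log^8d)+k\omega$. With probability tending to one, for all such $k$ and $A$ and all $B_1\in\mathcal F(k,A)$,

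$$
\|\Pi\varepsilon\|^2+g^2\le c(r)+4k\log k+o(k\log d).\tag{B.11}
$$

Let $\hat\beta^S\in\mathbb R^d$ denote the least squares estimator under $S$, and put $\mu=a\sqrt{(1-\delta)m}$. With probability tending to one, all $B'\subset T$ of size $j\le m\delta^4$ satisfy

$$
|\varepsilon^\top Q_{T\setminus B'}\xi_{B'}|\le\sqrt{2w_j}\,\|Q_{T\setminus B'}\xi_{B'}\|,\qquad
\sqrt{(1-\delta)m}\,\|\hat\beta^T_{B'}\|\ge\mu\sqrt j-\sqrt{2w_j}.\tag{B.12}
$$

Both are union bounds for normal variables. For the second, project $\hat\beta^T_{B'}$ on the direction of $\beta_{B'}$. By (B.9), this projection has variance at most $1/\{(1-\delta)m\}$.

*The two stages.* On these events, suppose that a critical $S$ satisfies (B.7). Starting from the empty set, keep adding to the current set $B'$ an element of $(B\setminus B')\cap J(B')$, for as long as one exists. This ends with a set $B_1\in\mathcal F(k,A)$ such that $B_2=B\setminus B_1$ is disjoint from $J(B_1)$. Write $k_i=|B_i|$, and note that $S_2=S$.

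Since $RY=R(\xi_{B_1}+\varepsilon)$,

$$
\mathrm{SSE}_{S_1}\ge\|RY\|^2=\|Q_{T\setminus B_1}\varepsilon\|^2-(\|\Pi\varepsilon\|^2+g^2)+(\|R\xi_{B_1}\|+g)^2.
$$

Using $R=Q_{T\setminus B_1}-\Pi$ and (B.10)–(B.12), we obtain

$$
|g|\le(1+\delta)\sqrt{2w_{k_1}}+2\delta\|\Pi\varepsilon\|\le\sqrt{2w_{k_1}}+\sqrt k.
$$

Put $D_i=(\mu\sqrt{k_i}-\sqrt{2w_{k_i}}-\sqrt k)_+$. We have shown that

$$
\mathrm{SSE}_{S_1}-\mathrm{SSE}_T\ge D_1^2-c(r)-4k\log k-o(k\log d).\tag{B.13}
$$

For the second stage, let $u=\hat\beta^{S_1}-\hat\beta^T$. The normal equations give $u\in E(B_1)$. Comparing both fits with the fit under $T\cup A$ gives

$$
\|Xu\|\le(\mathrm{SSE}_{S_1}-\mathrm{SSE}_{T\cup A})^{1/2}+(\mathrm{SSE}_T-\mathrm{SSE}_{T\cup A})^{1/2}.
$$

The last difference is $O(k\log^3d)$, by (B.11) applied to the empty set. The first has the same bound, by (B.7) and $\mathrm{SSE}_{S_1}\le\mathrm{SSE}_S$. Hence (B.8) gives $\|u\|^2\le k\log^5d/m$. As $B_2$ avoids $J(B_1)$, it follows that $u_j^2\le1/m$ for all $j\in B_2$. By (B.9) and (B.12),

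$$
\mathrm{SSE}_S-\mathrm{SSE}_{S_1}=\|Q_SX_{B_2}\hat\beta^{S_1}_{B_2}\|^2\ge D_2^2.\tag{B.14}
$$

Finally, $w_{k_1}+w_{k_2}\le w_k+k\log2$ and $\mu\ge\sqrt{(1-\delta)(1+\gamma)}\,(t_d+t_s)$. The triangle inequality in $\mathbb R^2$ gives

$$
(D_1^2+D_2^2)^{1/2}\ge\sqrt k\,\{\mu-t_{s/k}-o(t_d)\}\ge\sqrt k\,\{(1+\gamma/3)t_d+t_s-t_{s/k}\}.
$$

Because $t_d\ge t_s$, we have $2t_d(t_s-t_{s/k})\ge t_s^2-t_{s/k}^2=2\log k$. Therefore

$$
D_1^2+D_2^2\ge(2+4\gamma/3)k\log d+2k\log k.
$$

Add (B.13) and (B.14), and use $c(k)=2k\log(d/k)+o(k\log d)$. The result is

$$
\mathrm{SSE}_S-\mathrm{SSE}_T\ge c(k)-c(r)+\gamma k\log d,
$$

which contradicts (B.7). Thus $\Delta>0$ for every competitor. ∎

### Appendix C. Proof of Theorem 2

We keep the notation $m=n-s$, $L_s=\log(1+sa^2)$ and $t_x=\sqrt{2\log x}$. It suffices to find priors under which the best probability of success tends to zero. We may pass to subsequences. We may also increase $n$, because a selector can ignore observations.

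**Step 1. The bound $m_1$.** Suppose that $s/d\to0$ and $m\le(1-\gamma/2)m_1$. We may assume $m\ge0$. We use the standard information density argument; see, for example, Scarlett and Cevher (2017).

Choose $T$ uniformly among the sets of size $s$. Give the nonzero coefficients independent random signs and independent magnitudes, with $\sqrt\kappa|\beta_j|$ uniform on $[a,(1+\rho)a]$ for a fixed $\rho>0$. Fix $K\ge1$, put $V=1+Ksa^2$, and let $\phi$ be the $N(0,VI_n)$ density. Define $\iota=\log\{p(Y\mid X,T)/\phi(Y)\}$, where $p$ is the conditional density of $Y$. If $Y$ were drawn from $\phi$ independently of $(X,T)$, any selector would succeed with probability at most $1/\binom ds$. A change of measure gives, for every $t$,

$$
P(\tilde S=T)\le P(\iota>t)+\exp\{t-s\log(d/s)\}.\tag{C.1}
$$

Integrating over the coefficients yields

$$
p(Y\mid X,T)\le(2\pi)^{-n/2}e^{-\mathrm{SSE}_T/2}\min\Big\{1,\ \frac{(2\pi\kappa)^{s/2}}{(2\rho a)^s\det(X_T^\top X_T)^{1/2}}\Big\}.
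$$

The determinant is distributed as $\det(\Sigma_{TT})\prod_{j=0}^{s-1}\chi^2_{n-j}$, with independent factors. Since $E|\log(\chi_q^2/q)|$ is bounded in $q$, its logarithm is at least $s\log(\kappa s)-O_p(s)$. The logarithm of the minimum is therefore at most $-sL_s/2+O_p(s)$. Also $\mathrm{SSE}_T=\|\varepsilon\|^2-O_p(s)$ and $\log V\le L_s+\log K$. Hence

$$
\iota\le\tfrac12m\log V+\tfrac12\big(\|Y\|^2/V-\|\varepsilon\|^2\big)+O_p(s).
$$

Suppose that $\beta^\top\Sigma\beta\le Ksa^2$. The expression in parentheses is then at most $\|Y\|^2/(1+\beta^\top\Sigma\beta)-\|\varepsilon\|^2$. Given $\beta$, this has mean zero and variance at most $4n\min(1,\log V)\le4(s+m\log V)$. On this event, therefore,

$$
\iota\le\tfrac12m\log V+o_p\{s\log(d/s)\}.
$$

If $\Sigma=I$, take $K=(1+\rho)^2$, with $\rho$ so small that $K(1-\gamma/2)\le1-\gamma/4$. The event always holds, and $\log V\le KL_s$. Then (C.1) with $t=(1-\gamma/8)s\log(d/s)$ shows that the probability of success tends to zero.

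Under (c), take $\rho=1$. The random signs give $E(\beta^\top\Sigma\beta)\le4sa^2/\kappa$, so the event fails with probability at most $4/(\kappa K)$. Since $sa^2\to\infty$, we have $\log V\sim L_s$. By (C.1), the upper limit of the probability of success is at most $4/(\kappa K)$. Letting $K\to\infty$ proves part (c). From now on $\Sigma=I$.

**Step 2. Large coefficients use up observations.** Fix $1\le k\le s$ and a set $S_0$ of size $s-k$. Give the predictors in $S_0$ independent coefficients, uniform on $[a,a+K']$. Among the other predictors, choose a set $B$ of size $k$ uniformly, and give its members the coefficient $a$. Then

$$
Y=X_{S_0}(\beta_{S_0}+h_B)+a\sum_{j\in B}Q_{S_0}X_j+\varepsilon,
$$

where $h_B$ depends only on $X$ and $B$. For fixed $n$ and $d$, omitting $h_B$ changes the joint law of $(B,X,Y)$ by a total variation distance that vanishes as $K'\to\infty$. After this omission, $Q_{S_0}Y$ and $Q_{S_0}X$ are sufficient for $B$. Up to an arbitrarily small error, the problem is thus to identify $B$ from $N=(m+k)_+$ observations with a standard normal design.

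If $m<0$, take $k=1$. Then $N=0$, and the probability of success is at most $1/(d-s+1)+o(1)\to0$.

**Step 3. The bound $m_2$.** Suppose that $m\le(1-\gamma)m_2$, that $m_2\ge m_1$, and that $\log s/\log d$ is bounded away from zero. We may take $m=\lfloor(1-\gamma)m_2\rfloor$. The inequality $m_2\ge m_1$ gives $sa^2/L_s=O(\log d)$, so $sa^2\le\log^2d$ and $m_2\ge2s/\log d$.

Apply Step 2 with $k=\lfloor s/\log^2d\rfloor$. Then $\log k\sim\log s$, $N\sim(1-\gamma)m_2$ and $N/\log d\to\infty$. Denote the columns and the error of the reduced problem by $x_j$ and $z$. The Bayes rule minimizes $\|z+a\sum_{j\in B}x_j-a\sum_{j\in B'}x_j\|^2$ over sets $B'$ of size $k$.

The variables $g_j=x_j^\top z/\|z\|$ are independent standard normals. Let $j$ minimize them over $B$, and let $i$ maximize them over the $d-s$ irrelevant predictors. Then $g_i-g_j=\{1+o_p(1)\}(t_d+t_s)$. The components of the columns orthogonal to $z$ are independent of these choices, so $\|x_j-x_i\|^2=\{2+o_p(1)\}N$. Exchanging $j$ for $i$ changes the objective by

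$$
a^2\|x_j-x_i\|^2-2a\|z\|(g_i-g_j)=2a\sqrt N\,(t_d+t_s)\big\{\sqrt{1-\gamma}-1+o_p(1)\big\}.
$$

This is negative with probability tending to one, and then the Bayes rule fails.

**Step 4. Parts (a) and (b).** Suppose first that $s/d\to0$. Both assumptions give $m\le(1-\gamma)m^*$. If $m\le(1-\gamma/2)m_1$, use Step 1. Otherwise $m^*=m_2\ge(1+\gamma/2)m_1$. Since $m_1\ge2a^{-2}\log(d/s)$, this forces $\log s/\log d$ to be bounded away from zero, and Step 3 applies.

Suppose next that $s/d$ is bounded away from zero and (a) holds. Then $m\le(1-\gamma)m^*-\gamma s$. If $m<0$, use Step 2. Otherwise $m^*\ge\gamma s$. If $sa^2\to\infty$, then $m_1=o(s)$, and if $sa^2$ is bounded, then $m_1=o(m_2)$. In both cases $m^*=m_2$, and Step 3 applies. ∎

### Appendix D. Proof of Theorem 3

Take $\sigma=1$. Consistency requires $n>s$ and a finite penalty at the sizes $0,\dots,s$. Consider a true model of size $j<s$. Given $(Y,X_T)$, the ratios $\mathrm{SSE}_{T\cup\{i\}}/\mathrm{SSE}_T$ for $i\notin T$ are independent $\mathrm{Beta}\{(n-j-1)/2,1/2\}$ variables, and there are at least $d/2$ of them. By Lemma 1,

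$$
(n-j-1)\max_{i\notin T}\log\frac{\mathrm{SSE}_T}{\mathrm{SSE}_{T\cup\{i\}}}
$$

is stochastically at least the maximum of $\lceil d/2\rceil$ independent $\chi_1^2$ variables. Uniform consistency thus requires

$$
\mathrm{pen}(j+1)-\mathrm{pen}(j)\ge\frac{\{2-o(1)\}\log d}{n-j-1},
$$

uniformly in $j<s$. Put $\Gamma=\sum_{j=0}^{s-1}(n-j-1)^{-1}\ge s/n$. Summing over $j$ gives

$$
\mathrm{pen}(s)-\mathrm{pen}(0)\ge\{2-o(1)\}\,\Gamma\log d.\tag{D.1}
$$

Now let $s$ coefficients equal $a$ and the others zero. Projecting $\varepsilon$ off the columns of $X_T$ one at a time and using Lemma 1 gives $E\log(\|\varepsilon\|^2/\mathrm{SSE}_T)\le3\Gamma$. Together with Lemma 3, this yields

$$
\log\frac{\|Y\|^2}{\mathrm{SSE}_T}\le L_s+O_p\big(\sqrt{L_s/n}+\Gamma\big).\tag{D.2}
$$

The true model can be preferred to the empty one only if the left side of (D.2) is at least the left side of (D.1). Hence

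$$
nL_s+O\big(\sqrt{nL_s}\big)\ge\{2-o(1)\}\,n\Gamma\log d\ge\{2-o(1)\}\,s\log d.
$$

The right side diverges, so $nL_s\ge\{2-o(1)\}s\log d$. ∎
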